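# A Tight Lower Bound on the Width of Locally Complete Orientation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation rules propagate background knowledge (BK) through a partial ancestral graph (PAG). They are *locally complete* if, given BK at one vertex, they identify every invariant mark at that vertex. Wang, Du, and Zhou (2025) base their algorithm for listing maximal ancestral graphs on a theorem stating that sixteen rules have this property. We give a counterexample with 18 vertices and one BK arrowhead, and show that an unfavorable branching order makes their algorithm output exponentially more graphs than the equivalence class contains. We then prove that no rules of a similar shape can close the gap. We consider all rules whose premises assert a pattern of edges and non-edges, and define the *width* of a pattern as the pathwidth of its required edges. The sixteen rules have constant width. In contrast, every sound and locally complete system of such rules for PAGs with at most $d$ vertices has width $\Omega(d/\log d)$, even for one BK arrowhead. The bound is unconditional and tight: width $O(d/\log d)$ suffices for any correct BK at one vertex.

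## 1. Introduction

In the presence of latent variables, causal relations among observed variables are commonly described by a maximal ancestral graph (MAG) (Richardson & Spirtes, 2002). Conditional independence determines only its Markov equivalence class (MEC). A partial ancestral graph (PAG) summarizes this class and places a circle at each undetermined edge mark.

Background knowledge (BK) resolves some circles, and orientation rules derive the consequences. Without latent variables, four rules on at most four vertices suffice (Meek, 1995). With latent variables, the premises have grown from single paths (Zhang, 2008) to families of paths (Wang et al., 2024b) and chains of such families (Wang et al., 2025). Wang and Zhou (2026) showed that identifying *all* implied marks is NP-hard, even for one BK arrowhead.

MAG listing requires much less. The algorithm MAGLIST-POLY of Wang et al. (2025) branches on the circles at a vertex $X$ one at a time. It needs only the marks *at $X$* that are implied by BK *at $X$*. This local problem is solvable in polynomial time, so NP-hardness says nothing about the rules it requires. Wang et al. (2025) state that their rules $\mathcal R_1$–$\mathcal R_{16}$ solve it.

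In this paper, we determine how complicated locally complete rules must be. We regard a rule as a collection of patterns of edges and non-edges, and measure it by its *width*. Roughly, this is the number of vertices that one must remember while tracing the edges of a premise. Long paths cost only constant width, and non-adjacency conditions are free. There are three results.

1. The rules of Wang et al. (2025), including their additional rules $\mathcal R_{17}$ and $\mathcal R_{18}$, are not locally complete. As a consequence, the correctness and running-time theorems for MAGLIST-POLY fail as stated (Thm. 1 and Cor. 1).
2. Every sound and locally complete system of patterns for PAGs with at most $d$ vertices has width $\Omega(d/\log d)$ (Thm. 2). No complexity assumption is needed, and the system may be infinite.
3. Width $O(d/\log d)$ suffices, on the whole class of inputs considered by Wang et al. (2025) (Thm. 3).

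## 2. Preliminary

We use the graphical terminology and rule numbering of Wang et al. (2025). A partial mixed graph (PMG) has arrowheads, tails, and circles as marks, and ∗ stands for any mark. A PMG $H$ *refines* a PAG $\mathcal P$ if it is obtained by orienting some circles of $\mathcal P$. A MAG is *consistent* with $H$ if it belongs to the MEC of $\mathcal P$ and has all non-circle marks of $H$. A mark is *invariant* if all consistent MAGs share it. BK is always assumed correct, meaning that a consistent MAG exists. *Singleton BK at $X$* orients circles only at $X$.

A path or walk is *uncovered* if any two vertices at distance two along it are distinct and non-adjacent. A path is *minimal* if it has no chord. It is *possible directed* if no edge has an arrowhead at its earlier end or a tail at its later end. The inputs of Wang et al. (2025) are *PMGs compatible with local transformation*, a class that includes all PAGs. App. A states the properties that we use.

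A *path decomposition* of an undirected graph is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags. The *pathwidth* is the least possible size of a largest bag, minus one.

The *black-white pebble game* (Cook & Sethi, 1976) is played on a directed acyclic graph (DAG) $G$ with one sink. A white pebble may be placed, and a black pebble removed, at any time. A black pebble may be placed, and a white pebble removed, only when all predecessors of the node carry pebbles. Let $\mathrm{bw}(G)$ be the least number of pebbles needed for a play that starts and ends with no pebbles and pebbles the sink at some time.

## 3. The Lower Bound

Sec. 3.1 defines the width of a rule, and Sec. 3.2 constructs the PAGs that we use. Sec. 3.3 presents the counterexample, and Sec. 3.4 the general bound. All proofs are in App. B.

### 3.1. Revisiting orientation rules

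**Definition 1 (Pattern and width).** A *pattern* consists of finitely many variables, a list of conditions, and a conclusion. Each condition says of two variables that they are

- joined by an edge with specified marks, where ∗ is allowed;
- distinct and non-adjacent; or
- distinct.

The conclusion specifies an arrowhead or a tail at one end of a required edge. A *match* in a PMG is a map from variables to vertices, not necessarily injective, that satisfies the conditions. The *width* of the pattern is the pathwidth of the graph formed by its required edges.

A pattern is *sound* if, for every match in a refinement $H$ of a PAG, the concluded mark is invariant. A *rule system* is any set of patterns, and its width is the supremum of their widths. It is applied by replacing circles with concluded marks until nothing changes. It is *locally complete* on a class of inputs if, given singleton BK at $X$, every circle left at $X$ is an arrowhead in one consistent MAG and a tail in another.

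A rule that mentions a path is thus an infinite set of patterns, one for each length. For instance, the required edges of $\mathcal R_9$ form a cycle, so its width is two.

**Proposition 1.** *The rules $\mathcal R_1$–$\mathcal R_{18}$ form a rule system of constant width. Here $\mathcal R_4$ is taken in its BK form, which concludes a directed edge without consulting separating sets (Wang et al., 2023).*

The rule that matters most below is $\mathcal R_{14}$. A circle path $V_0,\dots,V_n$ with $n\ge1$ is *unbridged relative to* a set if that set contains vertices $C\leftrightarrow D$ such that $C$ ←∘ $V_0$ ∘–∘ ⋯ ∘–∘ $V_n$ ∘→ $D$ has no chord other than $C\leftrightarrow D$. For neighbors $U,V$ of $X$ whose edges have circles at $X$, write $U\rightsquigarrow V$ if one of the following holds.

1. $U\to V$.
2. An uncovered possible directed path beginning with $X,U$ ends at a parent of $V$.
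3. There is an unbridged path relative to $\{V\}\cup\{V':V'\ast\!\!\to X\}$, disjoint from this set, each of whose vertices is the end of an uncovered possible directed path beginning with $X,U$ and continuing past $U$.

The relation *prior to* is the transitive closure of $\rightsquigarrow$. Rule $\mathcal R_{14}$ turns $X$ ∘→ $B$ into $X\to B$ when two vertices prior to $B$ are non-adjacent, or admit an unbridged path all of whose vertices $F$ satisfy $X$ ∘–∗ $F$.

### 3.2. PAGs built from circuits

**Definition 2 (Circuit).** A *circuit* has vertices called *wires*, partitioned into layers $1,\dots,\ell$, and a set of *gates*. A gate $g$ belongs to a layer and has

- two further vertices in that layer, called its *poles*, each the *partner* of the other;
- for each pole, a set of *input* wires in that layer, the two sets being disjoint; and
- a set of *output* wires in higher layers.

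Input and output sets may be empty. We require that each layer has at least two wires, and that each wire is the only input of some pole.

The graph $\mathcal P(\mathcal C)$ of a circuit $\mathcal C$ has exactly the following edges.

- **(E1)** $W\leftrightarrow W'$ for distinct wires in the same layer.
- **(E2)** $V$ ∘→ $W$ for a wire $W$ and any wire or pole $V$ in a higher layer.
- **(E3)** $P$ ∘–∘ $Q$ for the poles of a gate.
- **(E4)** $P$ ∘→ $W$ for a pole $P$ and each of its inputs $W$.
- **(E5)** $W\to P$ and $W\to Q$ for each output $W$ of a gate with poles $P,Q$.

**Proposition 2.** *For every circuit $\mathcal C$, the graph $\mathcal P(\mathcal C)$ is a PAG.*

Now let $G$ be a DAG with $n$ nodes, one sink $t$, and indegree at most two. Give each non-source node a first and a second predecessor, which coincide if its indegree is one. We build a circuit containing two copies of $G$, indexed by $j\in\{1,2\}$. In copy $j$, node $v$ becomes a gate $g_v^j$ with poles $P_v^j,Q_v^j$.

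- Layer 1 has wires $S,B$ and the gates of all sources $v$. The input of $P_v^j$ is $S$, and the input of $Q_v^j$ is $B$.
- Each non-source $v$ receives its own layer, in topological order. For each $j$, this layer has a wire $C_v^j$, the input of $P_v^j$, and a wire $D_v^j$, the input of $Q_v^j$. These wires are outputs of the gates of the first and second predecessor of $v$ in copy $j$, respectively.
- The top layer has wires $T^1,T^2$, where $T^j$ is the output of $g_t^j$. It also has one gate without outputs, whose poles $X,Y$ have inputs $T^1,T^2$, respectively.

Call the resulting PAG $\mathcal P_G$. It has at most $8n+2$ vertices. Let $H_G$ be obtained from it by the single BK arrowhead that turns $X$ ∘→ $S$ into $X\leftrightarrow S$.

**Proposition 3.** *This BK is correct, and every MAG consistent with $H_G$ contains $X\to B$. Every other circle of $H_G$ takes both values among the consistent MAGs.*

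The second statement is the purpose of the two copies. The BK has exactly one consequence, so iterating rules cannot help. A single premise must account for the whole computation.

### 3.3. A counterexample with 18 vertices

Let $G_0$ have one source $s$, one sink $t$, and the edge $s\to t$. Its circuit is shown below, with $j=1,2$. The remaining edges are (E1) and (E2).

| Layer | Gates and inputs | Directed edges |
|---|---|---|
| 3 | $T^1$ ←∘ $X$ ∘–∘ $Y$ ∘→ $T^2$ | none |
| 2 | $C_t^j$ ←∘ $P_t^j$ ∘–∘ $Q_t^j$ ∘→ $D_t^j$ | from $T^j$ to both $P_t^j,Q_t^j$ |
| 1 | $S$ ←∘ $P_s^j$ ∘–∘ $Q_s^j$ ∘→ $B$ | from both $C_t^j,D_t^j$ to both $P_s^j,Q_s^j$ |

**Theorem 1.** *In the 18-vertex PAG $\mathcal P_{G_0}$, the BK $X\leftrightarrow S$ implies $X\to B$, but none of $\mathcal R_1$–$\mathcal R_{18}$ orients any circle of $H_{G_0}$. Hence these rules are not locally complete.*

To see what is missed, suppose $X\leftrightarrow B$. Rule $\mathcal R_{12}$ gives arrowheads at $X$ from $C_t^j$ and $D_t^j$. Together, these give an arrowhead from $T^j$. Then $\mathcal R_{11}$ gives one from $Y$, and $T^1,X,Y$ becomes a forbidden unshielded collider. However, a step of *prior to* can use only one hypothetical arrowhead, while $T^j$ needs two.

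This locates the error in Theorem 1 of Wang et al. (2025). The proof of their Lemma 4 asserts that every vertex reached by this propagation is prior to the vertex where it started.

**Corollary 1.** *There is a constant $c>1$ with the following property. For every $r\ge1$, there are a PAG with $18r$ vertices and choices of the branching vertices and circles for which MAGLIST-POLY outputs at least $c^rN$ distinct graphs, where $N$ is the size of the MEC.*

Thus Theorems 2 and 3 of that paper also fail as stated. Polynomial-delay listing itself remains possible, as explained in Sec. 4.

### 3.4. The width that local completeness requires

One could extend *prior to* so that it remembers two hypothetical arrowheads, or any fixed number. Our main result rules out every repair of bounded width.

**Theorem 2.** *Every sound pattern that orients a circle of $H_G$ has width at least $\mathrm{bw}(G)/3-1$. Consequently, a sound rule system has width $\Omega(d/\log d)$ if it is locally complete for all PAGs with at most $d$ vertices and BK consisting of one arrowhead. This holds whether or not selection variables are allowed.*

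A pattern may omit edges and may name the same vertex many times, so it need not resemble $G$. The proof therefore builds a second PAG from the variables of the pattern. Soundness on that PAG forces the pattern to contain a complete derivation, and a path decomposition of the derivation yields a pebbling of $G$.

## 4. A Matching Upper Bound

We first describe the invariant marks at $X$ by a closure that collects forced non-descendants of $X$.

**Definition 3 (Closure).** For a nonempty set $\mathbf A$ of neighbors of $X$ in $H$, let $\mathrm{cl}(\mathbf A)$ be the smallest set containing $\mathbf A\cup\{X\}$ with the following properties.

- **(C1)** If it contains $V$, and an edge between $U$ and $V$ has a tail at $U$, then it contains $U$.
- **(C2)** If it contains both ends of an uncovered walk that has no collider in $H$, then it contains the whole walk.

The closure has a *conflict* if it contains a neighbor of $X$ whose edge has a tail at $X$, or two non-adjacent neighbors of $X$ that do not form a collider at $X$ in $H$.

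**Proposition 4.** *Let $H$ be obtained by adding singleton BK at $X$ to a PMG compatible with local transformation. Let $\mathbf A=\{V:V\ast\!\!\to X\text{ in }H\}$, and suppose $X$ ∘–∗ $B$ in $H$. This circle is*

1. *an invariant tail if and only if $\mathrm{cl}(\mathbf A\cup\{B\})$ has a conflict;*
2. *an invariant arrowhead if and only if $\mathbf A\neq\emptyset$ and $B\in\mathrm{cl}(\mathbf A)$.*

Each closure step uses at most two earlier vertices. A pebbling of the derivation therefore turns it into a narrow pattern.

**Theorem 3.** *For every $d$, there is a sound rule system of width $O(d/\log d)$ that is locally complete for singleton BK on all PMGs compatible with local transformation that have at most $d$ vertices.*

The closure is computable in polynomial time, because uncovered walks can be searched through pairs of consecutive vertices. This gives a repair of MAGLIST-POLY. Use Prop. 4 while branching at $X$. Once $X$ has no circles, apply the complete rules of Wang et al. (2024a), which restore compatibility. Every branch then leads to a MAG, and a depth-first traversal has polynomial delay.

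## 5. Related Works

Complete rules are known for observational data (Zhang, 2008), tiered BK (Andrews et al., 2020), and BK that fixes all marks at a vertex (Wang et al., 2023; 2024a). Further sound rules are due to Wang et al. (2024b) and Venkateswaran and Perković (2024).

The closest work besides Wang et al. (2025) is that of Wang and Zhou (2026). Their hardness result for one arrowhead concerns marks away from the BK vertex. They also give two new polynomial-time rules, with a guarantee that includes all invariant marks at the BK vertex. We therefore claim no novelty for the tractability of the local problem. We do not analyze those two rules, and Thm. 1 does not concern them. Their guarantee is compatible with Thm. 2, since a polynomial-time rule can have unbounded width.

Our gate is the unbridged-path configuration of Wang et al. (2024b), which Wang and Zhou (2026) also use in their reduction. The closure is similar in spirit to the set-updating procedure of Wang et al. (2024b). Relating linear recursion to pebbling and pathwidth is an established idea in database theory (Afrati & Cosmadakis, 1989; Dalmau, 2005). The rate $d/\log d$ comes from the pebbling theorems in App. A. Our contribution is to transfer both directions of that rate to orientation rules.

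## 6. Conclusion

For premises made of edges and non-edges, the least width of a sound and locally complete rule system is $\Theta(d/\log d)$. One BK arrowhead already forces this width, and 18 vertices suffice to defeat the rules of Wang et al. (2025). Premises that assert the *absence* of a configuration anywhere in the graph are outside our model.

## A. Existing Results

An ancestral graph has no directed cycle, no directed path between the ends of a bi-directed edge, and no arrowhead at a vertex incident to an undirected edge. We use the soundness of $\mathcal R_1$–$\mathcal R_{18}$ (Wang et al., 2025, and references there), together with the following facts.

**Fact 1** (Richardson & Spirtes, 2002). An ancestral graph is maximal if and only if no two non-adjacent vertices are joined by an *inducing path*. This is a path whose inner vertices are all colliders and all ancestors of at least one end.

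**Fact 2** (Spirtes & Richardson, 1997; see Zhang, 2008). A path $\langle K,U_1,\dots,U_r,V,R\rangle$ with $r\ge1$ is *discriminating for $V$* if $K,R$ are non-adjacent and each $U_i$ is a collider on the path and a parent of $R$. Two MAGs are Markov equivalent if and only if they have the same adjacencies, have the same unshielded colliders, and agree on the collider status of $V$ on every path that is discriminating for $V$ in both.

A PMG $\mathbb M$ compatible with local transformation has, by definition, the following properties, among others.

- *Chordal:* its circle component is chordal.
- *Balance:* $U$ ∗→ $V$ ∘–∗ $W$ implies $U$ ∗→ $W$.
- *Complete:* each circle takes both values among consistent MAGs.
- *Constructive:* a consistent MAG is obtained by turning –∘ and ∘→ into → and orienting the circle component as a DAG without new unshielded colliders.

**Fact 3** (Wang et al., 2024a; restated as Lemmas 1 and 2 by Wang et al., 2025). Let $\mathbb M$ be compatible with local transformation.

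(i) If there is a possible directed path from $U$ to $V$, then there is a minimal one.

(ii) Let $\mathbf C$ be a set of neighbors of $X$ whose edges have circles at $X$, containing every $V$ with $V$ –∘ $X$. Let $\mathbf D$ consist of the vertices other than $X$ reachable from $X$ by possible directed paths avoiding $\mathbf C$. Suppose that

- $\mathbf C$ is a clique;
- no vertex of $\mathbf D$ is a parent of a vertex of $\mathbf C$; and
- along each minimal circle path $V_0,\dots,V_n$ in $\mathbf D$, the sets $\mathcal F_i=\{U\in\mathbf C\cup\{X\}: U\ast\!\!-\!\!\circ V_i\}$ first weakly increase and then weakly decrease under inclusion.

Then some consistent MAG orients the circles at $X$ as arrowheads on the edges to $\mathbf C$ and as tails on all other edges. This is the case $\mathbf Z=\{X\}$ of the cited lemma.

**Fact 4** (see also Nordström, 2015). (i) Any node of an $n$-node DAG with indegree at most two can be pebbled using $O(n/\log n)$ black pebbles (Hopcroft et al., 1977). (ii) For every $n$, there is a single-sink DAG $G$ with $\Theta(n)$ nodes, indegree at most two, and $\mathrm{bw}(G)=\Omega(n/\log n)$ (Gilbert & Tarjan, 1978).

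## B. Proofs

### B.1. Proof of Proposition 1

Any constant number of variables can be kept in every bag. For each rule other than $\mathcal R_{12}$ and $\mathcal R_{14}$, deleting a constant number of variables leaves a disjoint union of paths.

For $\mathcal R_{12}$, delete the ends of the oriented edge and the two outer vertices of the unbridged path. What remains is a path with one pendant path at each vertex, which has pathwidth at most two. Side conditions on the mark at the oriented vertex split into cases that add edges only at that vertex.

For $\mathcal R_{14}$, delete $X$, $B$, and the two vertices prior to $B$. At most one path and two chains of pieces remain. Each piece has the shape of a premise of $\mathcal R_2$, $\mathcal R_{11}$, or $\mathcal R_{12}$, and consecutive pieces share one variable. Keep the two shared variables of each piece in all its bags, and concatenate the decompositions. ∎

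### B.2. Proof of Proposition 2

Write $\mathcal P=\mathcal P(\mathcal C)$. A strict partial order $\prec$ on its vertices is *admissible* if

- **(A1)** every output of a gate precedes both poles of that gate; and
- **(A2)** every pole precedes its partner or precedes all its own inputs.

Obtain $\mathcal M_\prec$ by turning the circle at $U$ on an edge between $U$ and $V$ into a tail if $U\prec V$, and into an arrowhead otherwise. No undirected edge arises. From (E1)–(E5) we have:

(†) No directed edge leads to a higher layer, and every directed edge out of a wire leads to a strictly lower layer.

**Lemma 1.** *The graphs $\mathcal M_\prec$ for admissible orders are Markov equivalent MAGs. Their unshielded colliders are those of $\mathcal P$.*

*Proof. Ancestral property.* Every directed edge increases in $\prec$, so there is no directed cycle. Suppose that $U\leftrightarrow V$ and that a directed path leads from $U$ to $V$. Then $U\prec V$, so the arrowhead at $U$ is already in $\mathcal P$. Thus $U$ is a wire and the layer of $V$ is at least that of $U$. This contradicts (†).

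*Maximality.* Consider an inducing path with non-adjacent ends. The neighbor of either end on the path is not an ancestor of that end, so it is an ancestor of the other end. Hence there are at least two inner vertices. Moreover, neither end has a tail on the path. Otherwise, the neighbor of the opposite end would be an ancestor of both ends. So all edges of the path are bi-directed.

Let $i$ be the lowest layer on the path. By (†), a wire of layer $i$ can occur only as an end. Suppose a pole of layer $i$ occurs. Its bi-directed neighbors in layers at least $i$ can only be its partner and wires of layer $i$, and the same holds for its partner. Since the path has at least four vertices, both ends are wires, and they are adjacent. If no pole of layer $i$ occurs, then one end is a wire of layer $i$, which is adjacent to the other end by (E1) or (E2). Both cases are contradictions, so Fact 1 applies.

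*Unshielded colliders.* The only non-adjacent pairs of neighbors of a pole consist of its partner and one of its inputs. By (A2), they form no collider. A new arrowhead at a wire $W$ lies on an edge to a lower wire $W'$. Any other vertex with an arrowhead at $W$ is a wire, or a pole whose layer is at least that of $W$. Such a vertex is adjacent to $W'$. Hence no new unshielded collider arises.

*Discriminating paths.* Let $\langle K,U_1,\dots,U_r,V,R\rangle$ be discriminating in two of these MAGs. If the edge between $V$ and $R$ has an arrowhead at $V$, then $V\to U_r\to R$ is impossible, so $V$ is a collider. Thus the mark at $V$ on this edge determines the status of $V$. We may assume that it is a circle in $\mathcal P$.

If $R$ is a pole, then $V$ is its partner. Its other parent $U_r$ must be an output of their gate. Then $U_r\to V$, although $U_r$ is a collider. So $R$ is a wire, say in layer $i$.

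Since $K$ is not adjacent to $R$, it is a pole in a layer at most $i$. None of $U_1,\dots,U_r,V$ has an arrowhead in $\mathcal P$ on its edge to $R$. Each is therefore a wire above layer $i$ or a pole in a layer at least $i$. A wire above layer $i$ can be adjacent to a pole in a layer at most $i$ only as its parent, by (E5). Hence the collider $U_1$ is the partner of $K$, and both lie in layer $i$. The next vertex is then a wire and a parent of $U_1$ in $\mathcal P$. It is a non-collider in both MAGs, so it is $V$. Fact 2 completes the proof. ∎

A set $\mathbf A$ of wires *fires* a gate if it meets both input sets. It is *closed* if it contains the outputs of every gate that it fires. A *downward order* lists vertices from high layers to low layers, with poles before wires within a layer.

For closed $\mathbf A$, define a linear order $\prec_{\mathbf A}$ in two blocks, each ordered downward. The first block consists of $\mathbf A$ and the poles of the fired gates. The second contains all other vertices. In an unfired gate, at most one pole has an input in $\mathbf A$, and we place such a pole before its partner. Other ties are arbitrary.

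**Lemma 2.** *The order $\prec_{\mathbf A}$ is admissible.*

*Proof.* The outputs of a gate lie in higher layers, and they lie in the first block if the gate is fired. This gives (A1). A pole precedes all its inputs unless it is in the second block and has an input in $\mathbf A$. In that case it precedes its partner. ∎

*Proof of Proposition 2.* Consider the MEC given by Lemma 1. Empty sets and singletons are closed. The orders $\prec_\emptyset$ give tails at the circles of all ∘→ edges, and either direction on each ∘–∘ edge. The order $\prec_{\{W\}}$ makes every edge $V$ ∘→ $W$ bi-directed. So every circle takes both values.

It remains to show that the other marks are invariant. For a wire $W$, let $Z_W$ be a pole whose only input is $W$. Any other wire of the same layer forms an unshielded collider with $Z_W$ at $W$. So does any other pole with an arrowhead at $W$, and any higher wire not adjacent to $Z_W$. All these arrowheads at $W$ are invariant, including the one from $Z_W$.

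For an edge $W\to P$ in (E5), the triple $Z_W,W,P$ is an unshielded non-collider, so this directed edge is invariant. Finally, a higher wire $V$ adjacent to $Z_W$ satisfies $V\to Z_W$ ∗→ $W$ throughout the MEC. The ancestral property then forces $V$ ∗→ $W$. ∎

### B.3. Proof of Proposition 3

The order $\prec_{\{S\}}$ gives $X\leftrightarrow S$, so the BK is correct.

In any consistent MAG, $X$ and all its descendants have arrowheads, so they meet no undirected edge. Suppose a pole is $X$ or a descendant of $X$. The path formed by its gate and the gate's two inputs has two unshielded non-colliders. Hence the pole points to its own input, or points to its partner, which points to the other input. One of the inputs is therefore a descendant of $X$.

Every wire other than $S,B$ is a parent of a pole in a lower layer. Repeating the argument shows that $S$ or $B$ is a descendant of $X$. The BK excludes $S$, so $X\to B$.

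We now realize both values of the other circles. Each order $\prec_{\{S\}}$ makes all edges ∘→ $S$ bi-directed and all other ∘→ edges directed. It gives $P_v^j\to Q_v^j$ in layer 1, and its ties permit either direction in every higher gate. For a wire $W\notin\{S,B\}$, the set $\{S,W\}$ fires no gate. The order $\prec_{\{S,W\}}$ respects the BK and makes all edges ∘→ $W$ bi-directed.

Three kinds of edges remain to be realized: $V\to S$ and $V\leftrightarrow B$ at circles of vertices $V\neq X$, and $Q_v^j\to P_v^j$ in layer 1. Let $\mathbf K_j$ contain all vertices with superscript $j$, including $T^j$. Consider the two partitions
$$(\mathbf K_1\cup\{X,B\},\ \mathbf K_2\cup\{Y,S\})\qquad\text{and}\qquad(\mathbf K_2\cup\{X,Y,B\},\ \mathbf K_1\cup\{S\}).$$
Order each part downward, and leave vertices in different parts incomparable. In layer 1, put $P_v^j\prec Q_v^j$ in the part containing $B$, and $Q_v^j\prec P_v^j$ in the part containing $S$. In the second partition, also put $X\prec Y$.

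Each gate lies in the same part as its outputs. Each pole that is separated from its input precedes its partner. Both partial orders are therefore admissible, and both give $X\leftrightarrow S$. Every vertex $V\notin\{X,S,B\}$ lies in the part containing $S$ in one of them, where $V\prec S$ and $V\not\prec B$. This realizes all three remaining kinds. ∎

### B.4. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Prop. 3 and soundness, the only possible orientation is the tail at $X$ on $X$ ∘→ $B$. Rules $\mathcal R_2,\mathcal R_3,\mathcal R_{11},\mathcal R_{12},\mathcal R_{18}$ introduce only arrowheads, and $\mathcal R_5$ acts only on ∘–∘ edges. Apart from $\mathcal R_{14}$, each remaining rule needs something that $H_{G_0}$ lacks.

| Rules | Missing requirement |
|---|---|
| $\mathcal R_1,\mathcal R_9,\mathcal R_{13},\mathcal R_{17}$ | another neighbor of $X$ that is not adjacent to $B$ |
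| $\mathcal R_4,\mathcal R_8,\mathcal R_{10},\mathcal R_{15}$ | a parent of $B$ |
| $\mathcal R_6,\mathcal R_7,\mathcal R_{16}$ | an undirected edge or an edge –∘ |

For $\mathcal R_{14}$, we compute $\rightsquigarrow$. No neighbor of $X$ has a parent, so cases 1 and 2 never apply. The only circle paths with an edge are the gates, and a gate is unbridged only relative to a set containing both its inputs. In case 3, that set is $\{S,V\}$. Hence $V=B$ and the gate lies in layer 1.

Every other neighbor of $P_t^j$ or $Q_t^j$ is adjacent to $T^j$. Thus an uncovered possible directed path beginning with $X,T^1$ can continue only to $P_t^1$ or $Q_t^1$, where it stops. One beginning with $X,Y$ can continue only to $T^2$ and then to $P_t^2$ or $Q_t^2$, where it stops. Neither reaches layer 1.

Therefore only the four wires of layer 2 can be prior to $B$. They are pairwise adjacent. An unbridged path relative to two of them is a gate of layer 2, whose poles are not adjacent to $X$. So $\mathcal R_{14}$ does not apply. ∎

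*Proof of Corollary 1.* MAGLIST-POLY selects a vertex and branches on its circles one at a time, applying $\mathcal R_1$–$\mathcal R_{16}$ after each choice. It then selects another vertex. It outputs every circle-free graph reached, without a validity test.

Let $N_0$ be the size of the MEC of $\mathcal P_{G_0}$. The disjoint union of $r$ copies is a PAG whose MEC has size $N=N_0^r$. Every rule has a connected premise, so it acts within one copy. Process the copies in turn. In each, select $X$ first and branch toward $S$. In the branch $X\leftrightarrow S$, branch next toward $B$, whose circle is still present by Thm. 1.

By soundness, each of the $N_0$ MAGs of the copy is reached by following its own marks. The branch with $X\leftrightarrow S$ and $X\leftrightarrow B$ ends in at least one further circle-free graph, which is outside the MEC by Prop. 3. Distinct branches differ in a mark. There are thus at least $(N_0+1)^r$ outputs, and we take $c=1+1/N_0$. ∎

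### B.5. Proof of Theorem 2

Suppose a sound pattern of width $k$ orients a circle of $H_G$ through a match $\varphi$. By Prop. 3, it concludes $X\to B$. Let $\Gamma$ be the graph of its required edges.

**Step 1: a circuit built from the pattern.** We define a circuit $\mathcal C'$ and a map $\psi$ from the variables to its vertices. The vertex $\psi(x)$ is said to *lie over* $\varphi(x)$, and is placed in the same layer.

- Keep $S,B,T^1,T^2,X,Y$ and the top gate. If $\varphi(x)$ is one of these vertices, put $\psi(x)=\varphi(x)$.
- Each other variable mapped to a wire becomes a wire of its own.
- For each gate $g_v^j$, take the subgraph of $\Gamma$ induced by the variables mapped to its poles. Each connected component becomes a gate over $g_v^j$ with two new poles. The map $\psi$ sends the variables mapped to $P_v^j$ to the first pole and those mapped to $Q_v^j$ to the second.
- Suppose $xy\in\Gamma$, where $\psi(x)$ is a pole of a new gate and $\psi(y)$ is a wire. If $\varphi(y)$ is an input of $\varphi(x)$, make $\psi(y)$ an input of $\psi(x)$. If $\varphi(y)$ is an output of the gate of $\varphi(x)$, make $\psi(y)$ an output of the new gate.

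Finally, add two auxiliary wires to each layer. Then, for every wire $W$, add an auxiliary gate with input sets $\{W\}$ and $\emptyset$ and no outputs. The result satisfies Def. 2, and no auxiliary gate can be fired.

Let $H'$ be $\mathcal P(\mathcal C')$ with the BK $X\leftrightarrow S$, which is correct by Lemma 2. We claim that $\psi$ is a match in $H'$.

Vertices over distinct vertices are distinct. If they are adjacent in $H'$, then the vertices beneath them are adjacent in $H_G$, with the same marks. Thus distinctness and non-adjacency conditions are preserved. Required edges of types (E1) and (E2) are preserved because layers are. Those of types (E3)–(E5) are preserved by the construction of the gates. This proves the claim, and soundness shows that $X\to B$ is invariant in $H'$.

**Step 2: the pattern contains a derivation.** Let $\mathbf A$ be the smallest closed set of wires of $\mathcal C'$ containing $S,B$. If it did not fire the top gate, the order $\prec_{\mathbf A}$ would give a consistent MAG with $X\leftrightarrow B$. Hence $T^1\in\mathbf A$.

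By minimality, each $W\in\mathbf A\setminus\{S,B\}$ is an output of a fired gate. Fix one and call it $g(W)$. Let $\mathcal G$ be the set of fired gates over gates $g_v^1$. We call such a gate an *instance* of $v$. The gate $g(T^1)$ is an instance of the sink.

For each instance $\gamma$ of a non-source $v$, choose inputs $W,W'\in\mathbf A$, one for each pole. Call $g(W)$ and $g(W')$ the *supports* of $\gamma$. They are instances of the first and second predecessor of $v$.

For $\gamma\in\mathcal G$, let $\mathbf N(\gamma)$ consist of

- the variables in the component of $\gamma$;
- the variables of the chosen input wires $W$ with $g(W)=\gamma$; and
- the variables in the components of all instances supported by $\gamma$.

This set is connected in $\Gamma$. Indeed, each chosen wire is a single variable, adjacent to the component of its support and to the component of each instance that chose it. Moreover, each variable belongs to at most three of these sets. A wire variable belongs to at most one. A pole variable belongs only to the sets of its own instance and of that instance's two supports.

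**Step 3: pebbling.** Take a path decomposition of $\Gamma$ with bags of size at most $k+1$. By connectivity, the bags meeting $\mathbf N(\gamma)$ form an interval $J(\gamma)$. Each bag lies in at most $3(k+1)$ such intervals. Assign to each $\gamma$ a bag meeting its own component. That bag lies in $J(\gamma)$ and in the intervals of its supports.

Sweep through the bags. At each bag, first *open* the instances whose intervals begin there, then *verify* those assigned to it, and then *close* those whose intervals end there. Maintain the following pebbles on $G$. A node is white if it has an open unverified instance. It is black if it has open instances and all are verified. Otherwise it is empty.

These changes are legal moves. Opening may remove a black pebble and place a white one. Verifying may remove a white pebble and place a black one; at that time the supports are open, so all predecessors carry pebbles. Closing concerns a verified instance and can only remove a black pebble.

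The play starts and ends empty and pebbles the sink. Hence $\mathrm{bw}(G)\le3(k+1)$.

A locally complete system must orient a circle of $H_G$. Taking $G$ from Fact 4(ii) with $\Theta(d)$ nodes, and at most $(d-2)/8$ nodes, gives the bound $\Omega(d/\log d)$. None of the MAGs constructed has an undirected edge, so the proof also applies without selection variables. ∎

### B.6. Proof of Proposition 4

**Lemma 3.** *Let $H$ refine a PAG. Suppose a consistent MAG has arrowheads at $X$ from all vertices of a nonempty set $\mathbf A'$. Then no vertex of $\mathrm{cl}(\mathbf A')$ is a proper descendant of $X$ in that MAG. Every neighbor of $X$ in the closure has an arrowhead at $X$, and there is no conflict.*

*Proof.* No vertex of $\mathbf A'\cup\{X\}$ is a proper descendant. A proper descendant has an arrowhead, so each edge with a tail at it is directed and leads to another proper descendant. This justifies (C1).

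In (C2), each inner vertex is a non-collider in the MAG, because all unshielded colliders already appear in $H$. If an inner vertex were a proper descendant, the walk would be directed from it to one end. That end would also be a proper descendant. This justifies (C2).

Since $X$ has an arrowhead, it meets no undirected edge. So a neighbor that is not a proper descendant has an arrowhead at $X$. A conflict would now contradict a tail of $H$ or create a new unshielded collider. ∎

**Lemma 4.** *In the setting of Prop. 4, let $\mathbf A'\supseteq\mathbf A$ be a nonempty set of neighbors of $X$ whose closure has no conflict. Then some MAG consistent with $H$ has arrowheads at $X$ from exactly the neighbors in $\mathrm{cl}(\mathbf A')$.*

*Proof.* Let $\mathbb M$ be the PMG before the BK is added. It differs from $H$ only in marks at $X$. Let $\mathbf C$ be the set of vertices of the closure whose edges to $X$ have circles at $X$ in $\mathbb M$. We check Fact 3(ii).

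By (C1), $\mathbf C$ contains every $V$ with $V$ –∘ $X$. Two non-adjacent vertices of $\mathbf C$ would form an unshielded non-collider at $X$ in the MEC. As the BK is correct, they would give a conflict. So $\mathbf C$ is a clique.

Next, $\mathbf D$ is disjoint from the closure. Otherwise, take a shortest possible directed path $X,U,\dots,V$ in $\mathbb M$ that avoids $\mathbf C$ and ends in the closure, where $U=V$ is allowed. This path has no chord. Indeed, by Fact 3(i), a chord would itself be possible directed and would shorten the path. Thus $U$ is in the closure, by (C2) or because $U=V$. A circle at $X$ on the first edge would give $U\in\mathbf C$, and a tail would give a conflict. Both are impossible. By (C1), it follows that $\mathbf D$ contains no parent of $\mathbf C$.

Finally, suppose the last condition of Fact 3(ii) fails on $V_0,\dots,V_n$. Then there are $i\le j$ and vertices $U\in\mathcal F_i\setminus\mathcal F_{i+1}$ and $U'\in\mathcal F_{j+1}\setminus\mathcal F_j$. Consider the mark at $V_{i+1}$ on a possible edge to $U$. A circle is excluded by the choice of $U$. A tail would put $V_{i+1}$ in the closure. An arrowhead would give $U$ ∗→ $V_i$ by balance. So $U,V_{i+1}$ are non-adjacent, and likewise $U',V_j$.

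Hence $U,V_i,\dots,V_{j+1},U'$ is an uncovered walk without colliders, with both ends in the closure. By (C2), the closure contains $V_i\in\mathbf D$, a contradiction.

Fact 3(ii) now supplies a MAG. It has the BK arrowheads because $\mathbf A\subseteq\mathbf A'$, and the BK tails because there is no conflict. ∎

*Proof of Proposition 4.* Part 1 follows from Lemmas 3 and 4 with $\mathbf A'=\mathbf A\cup\{B\}$. If $\mathbf A\ne\emptyset$, then $\mathrm{cl}(\mathbf A)$ has no conflict by Lemma 3, and the two lemmas give part 2.

If $\mathbf A=\emptyset$, it suffices to find a MAG consistent with $\mathbb M$ that has only tails at $X$. If $\mathbb M$ has an edge $V$ –∘ $X$, completeness gives a MAG in which that edge is undirected, and this MAG has no arrowhead at $X$. Otherwise, orient the chordal circle component acyclically, without unshielded colliders and with $X$ as a source, and use the constructive property. ∎

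### B.7. Proof of Theorem 3

Take all sound patterns of width at most $c'd/\log d$, for a sufficiently large absolute constant $c'$. Let $H^*$ be the result of applying them to the graph $H$ of Prop. 4. Suppose an invariant mark at $X$, on the edge to $B$, is still a circle in $H^*$.

Prop. 4 gives a closure derivation certifying this mark in $H$. It remains valid in $H^*$, because sound orientations preserve tails, arrowheads, and unshielded non-colliders. Represent it by a DAG with one node for each vertex of the closure. The initial vertices are sources. Every other node has as predecessors the one or two earlier vertices used in its step (C1) or (C2). Add a final node whose predecessors witness the conflict, or whose predecessor is $B$ if the mark is an arrowhead. By Fact 4(i), the final node can be pebbled with $p=O(d/\log d)$ black pebbles.

Follow this pebbling to write a pattern. Use a permanent variable for $X$. If the conclusion is a tail, use another permanent variable for the hypothetical initial vertex $B$. Each placement on any other vertex creates a fresh variable, with conditions as follows.

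- For an initial vertex, require its edge with an arrowhead at $X$.
- For a step (C1), require the edge to the variable currently representing its predecessor.
- For a step (C2), require the walk between the variables currently representing its predecessors, using fresh variables for the other inner vertices. Include the non-adjacencies that make the walk uncovered.

At the final node, require the edges and non-adjacencies that witness the conclusion, together with the edge being oriented. Copy all marks from $H^*$.

The pattern matches $H^*$ by construction. It is sound, since any match in any refinement of a PAG gives a closure derivation to which Lemma 3 applies.

To obtain a path decomposition, keep in each bag the permanent variables and the variables of the currently pebbled nodes. At a placement, add the new variable and sweep through its walk two consecutive variables at a time. The width is $p+O(1)$. The pattern therefore belongs to the system and orients the remaining circle, a contradiction. ∎
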